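# The Cost of the Linear Solve with Hierarchical Low-Rank Matrices: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical low-rank matrices make Gaussian process regression feasible on large datasets. Keshavarzzadeh, Zhe, Kirby, and Narayan state that their solver HMAT needs at most $12\eta knL$ operations, where $n$ is the matrix size, $k$ the off-diagonal rank, $\eta$ the leaf size, and $L=\mathcal O(\log n)$ the number of levels. We prove this bound, with its constant, by one telescoping sum whenever $kL\le 5\eta/2$. We show that a restriction of this form is necessary for HMAT, so the unrestricted statement is false for that solver. A modified exact solver attains $\mathcal O(\eta knL)$ for every $k\le\eta$ as soon as $\eta\ge L^\delta$, for any fixed $\delta>0$. For smaller leaves we fall short of the stated order by a factor of at most $L^\varepsilon$, with $\varepsilon>0$ arbitrary.

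**Key words.** hierarchical matrices, direct solvers, arithmetic complexity, Gaussian processes

**AMS subject classifications.** 65F05, 65F55, 68Q25

## 1. Introduction

### 1.1. Motivation and background

Training a Gaussian process (GP) on observations $y\in\mathbb R^n$ requires repeated solution of $Ax=y$, where $A$ is a regularized covariance matrix. Dense elimination takes $\mathcal O(n^3)$ operations. The cost becomes nearly linear when the off-diagonal blocks of a recursive two-way partition have rank at most $k$.

The main theorem of Keshavarzzadeh, Zhe, Kirby, and Narayan [1, Theorem 4.9] bounds the cost of their solver HMAT by $3C_1kn\log(n)$. It assumes that a solve with a leaf block costs as much as a matrix-vector product. In that statement $\log(n)$ stands for the number $L$ of levels, and $C_1=2C_{sp}n_{min}$ with $C_{sp}=2$. Writing $\eta=n_{min}$ for the leaf size, the assertion is

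$$
\text{cost of computing }A^{-1}y\ \le\ 12\,\eta\,k\,n\,L. \tag{1.1}
$$

The argument in [1] combines lemmas on storage, multiplication, and truncation with an induction on depth. Here we count the operations directly. Three lines of earlier work are relevant.

**Recursive direct solvers:** Solvers based on the Sherman–Morrison–Woodbury (SMW) formula were developed in [2] and applied to GPs in [3]. The recursion used below is that of Aminfar, Ambikasaran, and Darve [4], who obtain the cost $\mathcal O(k^2n\log^2n)$. Börm and Gördes [5] derive explicit constants for rank one, using an adjoint solver and two recurrences. The closest analysis is that of Chen and Martinsson [6]. They sum over the levels of a perfect binary tree and neglect the small correction systems. Section 3.2 streamlines their count, while allowing any binary tree and including every operation.

**Removing a logarithm:** Yu, March, and Biros [7] reach $\mathcal O(n\log n)$ by exploiting nested low-rank bases, which [1] does not assume. Their hybrid method also stops the recursion early and passes to a reduced system, as we do in Section 4. Without nested bases, the recent survey [8] still lists $\mathcal O(k^2n\log^2n)$ as the factorization cost.

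**Fast matrix multiplication:** Pernet and Storjohann [9] use fast multiplication to lower the dependence on the rank in a closely related format. We use it to lower the power of the logarithm as well. The rectangular bound that we need goes back to Lotti and Romani [10], and we include a short proof of it. The only nonelementary result used without proof is Strassen's bound of $\mathcal O(k^{2.81})$ operations for the product of two $k\times k$ matrices [11].

### 1.2. Contributions of this paper

We establish three results.

1. The bound (1.1) holds when $kL\le5\eta/2$ (Theorem 3.2). The proof uses no lemma of [1], and the condition covers the scalability study reported there.
2. HMAT can take a constant times $k^2nL^2$ operations (Proposition 3.3). It therefore satisfies (1.1) up to a constant factor only if $kL=\mathcal O(\eta)$.
3. A modified solver takes $\mathcal O\big(knL(\eta+k^{0.9}L^\varepsilon)\big)$ operations (Theorem 4.2). For fixed $k$ and $\eta$ this is $\mathcal O(n\log^{1+\varepsilon}n)$, which to our knowledge is new.

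**Limitations of the approach:** We do not prove (1.1) for all parameters. For HMAT that is impossible. Whether another exact algorithm achieves $\mathcal O(\eta knL)$ when $\eta=L^{o(1)}$ is not settled here. The constants in Theorem 4.2 are very large, and we make no claim about numerical stability.

The paper has three parts. **Matrix partitioning:** Section 2 fixes the format and the cost model. **SMW computations:** Section 3 contains the short proof and the lower bound. **Small leaves:** Section 4 describes the modified solver. Two auxiliary lemmas, needed only in Section 4, are proved in the appendix.

## 2. Hierarchical decomposition

### 2.1. Notation and setup

We count exact additions, subtractions, multiplications, and divisions of real numbers. Multiplying an $a\times b$ matrix by a $b\times c$ matrix, and subtracting the result from a third matrix, costs at most $2abc$. An LU factorization of order $r$ costs at most $r^3$, after which each right-hand side costs at most $2r^2$. The size of a set $\tau$ is $\#\tau$, and $A_\tau=A(\tau,\tau)$.

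### 2.2. Matrix partitioning

Consider a binary tree with root $\{1,\dots,n\}$ and levels $0,\dots,L-1$. Each leaf has at most $\eta$ indices. Every other node $\tau$ is the disjoint union of its children $\tau_1,\tau_2$, and

$$
A_\tau=\begin{bmatrix}A_{\tau_1}&U_{\tau_1}V_{\tau_2}^T\\ U_{\tau_2}V_{\tau_1}^T&A_{\tau_2}\end{bmatrix}. \tag{2.1}
$$

The four factors have $r\le\min\{k,\#\tau_1,\#\tau_2\}$ columns, where $r$ may depend on $\tau$. This is the partition with $C_{sp}=2$ on which HMAT operates, except that we do not require symmetry.

The input consists of the factors and the leaf blocks. A compression routine that produces the factors in $\mathcal O(k^2\#\tau)$ operations per node, as in [1], adds $\mathcal O(k^2nL)$ operations. This changes none of our asymptotic bounds.

We keep three assumptions that are explicit or implicit in [1]:

- The rank satisfies $1\le k\le\eta$.
- Every $A_\tau$ is invertible. This is automatic when $A$ is positive definite.
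- A solve with a leaf block of order $t$ costs at most $2t^2$ per right-hand side.

To drop the last assumption, factor the leaf blocks first and add $\eta^2n$ to the total cost.

In Section 4 we also require the tree to be *balanced*. This means that a node is split exactly when it has more than $\eta$ indices, and that for some constant $b$, every descendant $b$ levels below a node $\tau$ has at most $\#\tau/2$ indices. The rule in [1] splits a node of size $t$ into sizes $\nu$ and $t-\nu$, where $\nu$ is the largest power of ten less than $t$.

**Lemma 2.1 (balanced trees).** *The trees of [1] are balanced with $b=18$. In any balanced tree:*

*(a) a node of size $t>\eta$ has at most $b\lceil\log_2(t/\eta)\rceil$ levels below it;*

*(b) at most $2bn/s$ nodes have more than $s$ indices.*

*Proof.* See Appendix A.1. ∎

## 3. SMW computations and their cost

### 3.1. SMW computations for linear solve

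At a node $\tau$, write $U_i=U_{\tau_i}$ and $V_i=V_{\tau_i}$, and let $Y_i$ consist of the rows of $Y$ in $\tau_i$. Up to the form of the small system in step 3, the following is the recursion of [4] and of HMAT.

**Algorithm 1:** $X\leftarrow\texttt{solve}(\tau,Y)$

1. If $\tau$ is a leaf, return $A_\tau^{-1}Y$.
2. For $i=1,2$, compute $[Z_i\ \ Q_i]=\texttt{solve}(\tau_i,[Y_i\ \ U_i])$ and $[R_i\ \ P_i]=V_i^T[Z_i\ \ Q_i]$.
3. Solve $(I-P_1P_2)S_1=R_1-P_1R_2$, and set $S_2=R_2-P_2S_1$.
4. Return the matrix $X$ with row blocks $X_1=Z_1-Q_1S_2$ and $X_2=Z_2-Q_2S_1$.

**Lemma 3.1 (correctness).** *Algorithm 1 is well defined and returns $A_\tau^{-1}Y$.*

*Proof.* Assume the claim for the children. By (2.1), the equation $A_\tau X=Y$ is equivalent to the formulas in step 4 with $S_i=V_i^TX_i$. Multiplying these formulas by $V_1^T$ and $V_2^T$ gives

$$S_1=R_1-P_1S_2,\qquad S_2=R_2-P_2S_1.$$

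Conversely, any solution of this small system yields, through step 4, a matrix $X$ with $V_i^TX_i=S_i$. The solutions of the two systems thus correspond bijectively. Since $A_\tau$ is invertible, the small system has a unique solution. Hence $I-P_1P_2$ is invertible and step 3 finds that solution. ∎

### 3.2. Cost estimate

**Theorem 3.2.** *On any binary tree as in Section 2.2, balanced or not, Algorithm 1 computes $A^{-1}y$ in at most*

$$
(2\eta+4kL)\,knL \tag{3.1}
$$

*operations. In particular, (1.1) holds whenever $kL\le5\eta/2$.*

*Proof.* Each descent appends at most $k$ columns, so a node on level $j$ receives $w\le k(j+1)$ columns.

- **Leaves.** They are disjoint and receive at most $kL$ columns each. Together they cost at most $2\eta n\cdot kL$.

- **Other nodes.** At a node of size $t$, the products in steps 2 and 4 cost at most $2t(2rw+r^2)$. Step 3 forms and factors $I-P_1P_2$ in at most $3r^3$ operations and spends at most $6r^2w$ on the columns. Since $r\le t/2$, the node costs at most

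$$
(2t+3r)(2rw+r^2)\ \le\ 4tk^2\big((j+2)^2-(j+1)^2\big).
$$

The sizes $t$ on one level add up to at most $n$. The sum over $j=0,\dots,L-2$ therefore telescopes to at most $4nk^2L^2$. ∎

**Remark (the experiments of [1]).** The scalability study in [1] has leaves of size $1000$, $k\le50$, and $L\le28$. Thus $kL\le3\eta/2$, and (3.1) is at most $2C_1knL$. This is exactly the part of (1.1) that [1] allots to the solve, the rest being reserved for compression.

**Remark (further right-hand sides).** The matrices $Q_i$, $P_i$ and the LU factors do not depend on $y$. Once they are stored, another vector costs at most $(2t+3r)2r\le7kt$ per nonleaf node. The total is at most $2\eta n+7kn(L-1)\le7\eta nL$. So (1.1) holds with no condition on $kL$ if the work independent of $y$ is not charged.

### 3.3. Necessity of the restriction

The induction in [1] charges for one block solve with $k$ right-hand sides and treats the remaining work as being of lower order. However, a new block of $k$ columns enters on every level, and these contributions accumulate.

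**Proposition 3.3.** *Let $\eta$ be a power of ten, let $n=10^p\eta$ with $p\ge1$, and let all sibling blocks have rank $k\le\eta$. On the tree of [1] we have $L=9p+1$, and HMAT with ordinary matrix products performs at least $0.18\,k^2n(L-1)^2$ multiplications.*

*Proof.* At each node $\sigma$ on level $j\ge1$, the procedure `smw_ing` of [1] forms the product corresponding to step 2 of Algorithm 1. Its factors have sizes $k\times\#\sigma$ and $\#\sigma\times(1+kj)$. An index whose leaf is on level $d$ therefore accounts for at least

$$\sum_{j=1}^d k(1+kj)\ge k^2d^2/2$$

multiplications.

A node of size $10^{i+1}\eta$ is divided into ten nodes of size $10^i\eta$, which lie $1,2,\dots,8,9,9$ levels below it. Hence $L-1=9p$, and the mean of $d$ over all indices is $5.4p=0.6(L-1)$. By convexity, the mean of $d^2/2$ is at least $0.18(L-1)^2$. ∎

Positive definite inputs of this kind exist: choose symmetric data with the required ranks and add a large multiple of the identity. For $k=\eta=10$ and $n=10^9$, the lower bound exceeds $933k^2n$, whereas (1.1) allows $876k^2n$.

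In general, the ratio of the lower bound to $\eta knL$ is at least a constant times $kL/\eta$. No other constant in (1.1) would therefore repair the statement for HMAT.

## 4. A faster linear solve for small leaves

The second factor $L$ in (3.1) arises because up to $kL$ long columns are updated on each level. We now run Algorithm 1 only near the leaves. All inner products needed higher in the tree are then computed together.

### 4.1. Products of tall matrices

**Lemma 4.1 (cf. [10]).** *For every $\varepsilon>0$ there is $a\ge2$ with the following property. For all $m\ge2$ and $W,X\in\mathbb R^{t\times m}$, the product $W^TX$ can be computed in $\mathcal O\big((t+m^a)m^{1+\varepsilon}\big)$ operations.*

*Proof.* See Appendix A.2. ∎

### 4.2. Cost estimate

**Theorem 4.2.** *Let the tree be balanced, and fix $\varepsilon>0$. Then $A^{-1}y$ can be computed exactly in*

$$
\mathcal O\big(knL\,(\eta+k^{0.9}L^\varepsilon)\big) \tag{4.1}
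$$

*operations, with a constant depending only on $\varepsilon$ and $b$. In particular, for every fixed $\delta>0$, the cost is $\mathcal O(\eta knL)$ whenever $\eta\ge L^\delta$.*

*Proof.* We may assume $L\ge2$ and $\varepsilon\le0.09$. Take $a$ from Lemma 4.1, and put $m=kL$ and $s=\eta m^a$. Call a node a *cluster* if it is maximal among the nodes with at most $s$ indices. The clusters partition the index set.

For a cluster $\sigma$, let $B_\sigma$ be the right-hand side that Algorithm 1 would pass to $\sigma$. It consists of $y$ and the matrices $U_\rho$ for all nonroot nodes $\rho\supseteq\sigma$, restricted to the rows in $\sigma$. Form $W_\sigma$ in the same way from the matrices $V_\rho$, omitting $y$. Both have at most $m$ columns.

**Solves within the clusters.** Compute $X_\sigma=A_\sigma^{-1}B_\sigma$ by Algorithm 1. Every right-hand side that occurs has at most $m$ columns, so the leaves cost at most $2\eta nm$.

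At each nonleaf node, invert $I-P_1P_2$ explicitly. By Lemma 2.1(b) there are $\mathcal O(n/\eta)$ such nodes, so the inversions cost $\mathcal O(nk^3/\eta)=\mathcal O(\eta nm)$.

Cut all matrix products into $k\times k$ tiles, padding with zeros, and multiply the tiles by Strassen's method. A node of size $t>\eta\ge k$ needs $\mathcal O(tL/k)$ tile products, or $\mathcal O(tmk^{0.81})$ operations. By Lemma 2.1(a), each cluster has $\mathcal O(\log m)$ levels. This stage therefore costs

$$\mathcal O\big(nm(\eta+k^{0.81}\log m)\big).$$

If $n\le s$, the root is the only cluster and the solve is complete. Otherwise there are $\mathcal O(n/s)$ clusters, because each is a child of a node with more than $s$ indices.

**Inner products.** Compute $W_\sigma^TX_\sigma$ for every cluster. Since $m^a\le s$, Lemma 4.1 bounds the total cost by $\mathcal O(nm^{1+\varepsilon})$.

**The reduced system.** For a node $\rho$ that is a union of clusters, let $B^\rho$ and $X^\rho$ be block diagonal with blocks $B_\sigma$ and $X_\sigma$, where $\sigma$ runs over the clusters in $\rho$. At the root, omit the superscript.

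By the definition of $B_\sigma$, selecting the appropriate columns gives a zero-one vector $\hat y$ and zero-one matrices $\hat U_\rho$ with

$$B\hat y=y,\qquad B^\rho\hat U_\rho=U_\rho.$$

Put $\hat V_\rho=(X^\rho)^TV_\rho$. Its entries are among the inner products just computed.

Cut the tree at the clusters, and give each cluster $\sigma$ one index for each column of $B_\sigma$. On this tree, let $\hat A$ be the matrix of the form (2.1) with identity leaf blocks and factors $\hat U_\rho,\hat V_\rho$. Each factor has at least as many rows as columns, since $B_\sigma$ contains all columns of the restriction of $U_\rho$. Comparing blocks gives

$$
A_\rho X^\rho=B^\rho\hat A_\rho. \tag{4.2}
$$

Indeed, the cluster blocks read $A_\sigma X_\sigma=B_\sigma$, and the blocks of siblings $\rho_1,\rho_2$ read $U_{\rho_1}V_{\rho_2}^TX^{\rho_2}=B^{\rho_1}\hat U_{\rho_1}\hat V_{\rho_2}^T$.

Every $\hat A_\rho$ is invertible. If $\hat A_\rho c=0$, then (4.2) gives $X^\rho c=0$. By the definition of $\hat V$, every off-diagonal block of $\hat A_\rho$ then annihilates the corresponding part of $c$. Hence $c=\hat A_\rho c=0$.

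The matrix $\hat A$ has order $\hat n=\mathcal O(nm/s)$, leaf size at most $m$, and at most $L$ levels. By (3.1), computing $c=\hat A^{-1}\hat y$ costs at most $6\hat nm^2$, which is $\mathcal O(nm)$ because $s\ge m^2$. Finally, $x=Xc$ costs at most $2nm$, and (4.2) gives $Ax=B\hat y=y$.

The three stages together cost $\mathcal O\big(nm(\eta+k^{0.81}m^\varepsilon)\big)$, which implies (4.1). For the last assertion take $\varepsilon\le\delta/10$, so that $k^{0.9}L^\varepsilon\le\eta^{0.9}\eta^{0.1}=\eta$. ∎

## 5. Concluding remarks

The cost of the SMW recursion is governed by the number of columns that reach each level. Summing these numbers proves the estimate of [1] when $kL\le5\eta/2$, and the same count shows that HMAT needs a condition of this form. Computing the upper inner products together recovers the stated order whenever the leaf size is at least a fixed positive power of $L$. For fixed rank and leaf size, a gap remains between our $\mathcal O(n\log^{1+\varepsilon}n)$ and the $\mathcal O(n\log n)$ asserted in [1].

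## Appendix A. Theoretical analysis

### A.1. Proof of Lemma 2.1

Let $10^p<\#\tau\le10^{p+1}$. Under the rule of [1], all descendants nine levels below $\tau$ have size at most $10^p$. Those eighteen levels below, if any, have size at most $10^{p-1}<\#\tau/2$. So these trees are balanced with $b=18$.

Part (a) follows by repeated halving. For (b), each index lies in at most $b$ nodes with sizes in $(2^js,2^{j+1}s]$. There are thus at most $bn/(2^js)$ such nodes, and we sum over $j\ge0$. ∎

### A.2. Proof of Lemma 4.1

We construct one bilinear identity and apply it recursively, as in [11]. Evaluation and interpolation are classical tools for this purpose, and polynomial products also appear in recent exponent bounds [12]. The use of a polynomial space whose dimension grows little when the degree increases is borrowed from interference alignment [13, 14].

Fix an integer $q$ with $q^\varepsilon\ge3$. Let $\mathcal P_e$ be the space of real polynomials of degree at most $e$ in the $q^2$ variables $z_{ij}$. Put $d=q^2$ and $N=\dim\mathcal P_d=\binom{2d}{d}\ge q$. Then

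$$\dim\mathcal P_{d+1}=\frac{2d+1}{d+1}\,N<2N.$$

Identify the columns of $X\in\mathbb R^{N\times q}$ with polynomials $x_1,\dots,x_q\in\mathcal P_d$. For $M\in\mathbb R^{q\times q}$, put $f=\sum_{i,j}M_{ij}z_{ij}$. With $\partial_{ij}=\partial/\partial z_{ij}$, the product rule gives

$$
\sum_jM_{ij}x_j=\sum_j\partial_{ij}(fx_j)-f\sum_j\partial_{ij}x_j,\qquad i=1,\dots,q. \tag{A.1}
$$

The right-hand sides contain only $2q$ products with $f$. Of these, $q$ lie in $\mathcal P_{d+1}$ and the other $q$ lie in $\mathcal P_d$.

Point evaluations span the dual of $\mathcal P_e$, so a polynomial in $\mathcal P_e$ is a fixed linear function of its values at $\dim\mathcal P_e$ suitable points. Consequently, every coefficient on the left of (A.1) is a fixed linear combination of one list of at most $3qN$ products $\alpha_\ell(M)\beta_\ell(X)$ of linear forms.

Now pair the $i$th equation with the $i$th column of $W\in\mathbb R^{N\times q}$ and sum over $i$. This gives linear forms $\gamma_\ell$ with

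$$
\sum_{i,j}M_{ij}(W^TX)_{ij}=\sum_\ell\alpha_\ell(M)\,\gamma_\ell(W)\,\beta_\ell(X).
$$

Comparing coefficients of $M_{ij}$ expresses the entries of $W^TX$ as fixed linear combinations of at most $3qN$ products $\gamma_\ell(W)\beta_\ell(X)$. This identity holds coefficientwise. It therefore remains valid when the entries are matrix blocks and the products are read as $\gamma_\ell(W)^T\beta_\ell(X)$.

For inputs of size $N^h\times q^h$, the cost of the resulting recursion satisfies

$$T_h\le3qN\,T_{h-1}+\mathcal O\big((qN)^h\big),\qquad\text{so}\qquad T_h=\mathcal O\big((3qN)^h\big).$$

Take the least $h$ with $q^h\ge m$. Then $(3q)^h=\mathcal O(m^{1+\varepsilon})$, and $N^h\le m^a$ for a constant $a\ge2$. Pad the given $t\times m$ matrices with zeros, cut them into $\lceil t/N^h\rceil$ strips of $N^h$ rows, and add the products of the strips. The cost is $\mathcal O\big((t+m^a)m^{1+\varepsilon}\big)$. ∎
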